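# A SHORT PROOF OF THE ASYMPTOTIC OPTIMALITY OF INTEGRATED CROSS-VALIDATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integrated cross-validation selects the bandwidth of the local linear estimator in random design regression. Chang, Deng, Lin, and Chu (2005) showed that it is asymptotically optimal, with probability one, for the unweighted integrated square error. We give a short and complete proof of their theorem. Given the design, the error and the centered cross-validation function belong to one family of quadratic polynomials in the regression errors, and one application of Whittle's inequality controls the whole family. No expansion of the bias or variance is needed. We keep the original polynomial ranges for the bandwidth and the number of deleted neighbors, and the original assumption of independent, identically distributed errors with all moments finite. The regression function need only be Hölder continuous of order 1/2, the design density bounded above and away from zero on [0,1], and the kernel a symmetric density that is Lipschitz on its support [−1,1]. The proof also gives a rate of convergence.

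*Key words and phrases:* asymptotic optimality, bandwidth selection, integrated cross-validation, local linear estimator, quadratic form.

## 1. Introduction

A data-driven bandwidth is called asymptotically optimal if the ratio of its loss to the smallest attainable loss tends to one. For ordinary cross-validation (Clark 1975) and related selectors, results of this kind go back to Rice (1984), Härdle and Marron (1985), and Li (1987). See Li and Racine (2004) for cross-validation of the local linear estimator, and Fan and Gijbels (1996) for a general account of that estimator.

Ordinary cross-validation targets a loss weighted by the design density, and so neglects regions where data are scarce. For this reason Chang, Deng, Lin, and Chu (2005) introduced integrated cross-validation (ICV), which targets the unweighted integrated square error (UISE). Their Theorem 3.1 states that the ICV bandwidth is asymptotically optimal for this loss.

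The only proof of that theorem known to us is their sketch. It expands the integrated bias and variance, using approximations to the moments of functions of random variables. It then reduces the theorem to three uniform limit statements and splits the first of these into three more. One of the latter is worked out, and the remaining cases are described as similar.

The proof below replaces these statements by a single one, using three observations.

1. Once the design is fixed, the UISE is the member $k=0$ of the family of centered ICV functions, where $k$ is the number of deleted neighbors. The two can therefore be treated together.
2. The conditional risk never has to be evaluated. It is at least a constant times $(nh)^{-1}$, where $h$ is the bandwidth, and every remainder can be compared with it through this bound alone.
3. One stability inequality for local linear weights handles both the deletion of neighbors and a change of bandwidth.

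Apart from elementary facts, we use only Chernoff's binomial bound and Whittle's moment inequality.

The general tools are not new. Combining Whittle's inequality with an operator norm bound for linear smoothers is the method of Li (1987) for fixed designs. Azadkia (2019) uses a related argument for leave-one-out cross-validation of nearest neighbor regression. Passing from high moments on a finite grid to an almost sure uniform limit follows Härdle and Marron (1985), as do Chang et al. (2005), whose centering of the ICV function we also keep. The pointwise bound on the weights in Lemma 4.1 is of a standard type; see Tsybakov (2009, Lemma 1.3).

Section 2 defines the estimators and the selector. Section 3 states the assumptions and the theorem, and Section 4 contains the proof.

## 2. Regression Settings and the Bandwidth Selector

We observe
$$Y_i=m(X_i)+\epsilon_i,\qquad i=1,\dots,n. \tag{2.1}$$
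The design points $X_i$ are independent with a common density $f$ on $[0,1]$, and are independent of the errors $\epsilon_i$.

All the estimators below are weighted least squares lines evaluated at a point $x\in[0,1]$. For a vector $\kappa=(\kappa_1,\dots,\kappa_n)$ of nonnegative numbers and any $t>0$, put
$$Z_i=\frac{x-X_i}{t},\qquad S_j=\frac1{nt}\sum_{i=1}^n\kappa_iZ_i^j,\qquad D=S_0S_2-S_1^2,$$
$$w_i(\kappa)=\frac{\kappa_i(S_2-S_1Z_i)}{ntD}. \tag{2.2}$$
We set $w_i(\kappa)=0$ if $D=0$. The weights $w_i(\kappa)$ do not depend on the choice of $t$, and they sum to one when $D\ne0$. The fitted value at $x$ is $\sum_iw_i(\kappa)Y_i$.

Let $K$ be a kernel. Let $N_k(x)$ be the set of indices of the $k$ design points nearest to $x$, and let $\varphi_k(x)$ be the distance from $x$ to the farthest of them. When the design points are distinct, ties occur for only finitely many $x$. These $x$ affect no integral and are ignored. Three choices of $\kappa$ are used.

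- The local linear estimator $\hat m_h(x)$ has $\kappa_i=K\{(x-X_i)/h\}$.
- Its leave-$k$-nearest-neighbors-out version $\hat m_{h,k}(x)$ has the same $\kappa_i$ for $i\notin N_k(x)$, and $\kappa_i=0$ for $i\in N_k(x)$.
- The nearest neighbor estimator $\hat Y_k(x)$ has $\kappa_i=K\{(x-X_i)/\varphi_k(x)\}$. It does not depend on $h$.

The UISE and the ICV function are
$$d_U(h)=\int_0^1\{\hat m_h(x)-m(x)\}^2dx,\qquad ICV(h,k)=\int_0^1\{\hat m_{h,k}(x)-\hat Y_k(x)\}^2dx.$$
We write $(\hat h_{ICV},\hat k_{ICV})$ for any joint minimizer of $ICV(h,k)$ over the ranges in (B5) below.

## 3. Theoretical Results

Our assumptions are the following.

(B1) There is a constant $L$ with $|m(x)-m(y)|\le L|x-y|^{1/2}$ for $x,y\in[0,1]$.

(B2) The density $f$ is bounded above and bounded away from zero on $[0,1]$.

(B3) The errors are independent and identically distributed, with mean zero, variance $\sigma^2>0$, and finite moments of every order.

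(B4) The kernel $K$ is a symmetric probability density that vanishes outside $[-1,1]$ and is Lipschitz continuous on $[-1,1]$.

(B5) For a fixed $\rho\in(0,1/4]$, the bandwidth $h$ ranges over $H_n=[\rho n^{-1+2\rho},\rho^{-1}n^{-2\rho}]$, and $k$ ranges over the set $K_n$ of integers in $[\rho n^\rho,\rho^{-1}n^\rho]$.

Conditions (B3) and (B5) are those of Chang et al. (2005). The bound $\rho\le1/4$ is no restriction, since otherwise $H_n$ is eventually empty. Those authors further assume that $m$ has two Lipschitz derivatives, that $f$ is Lipschitz and bounded away from zero, and that $K$ is a Lipschitz symmetric density with support $[-1,1]$. These conditions imply (B1), (B2), and (B4). Hence the next result contains their Theorem 3.1. Optimality is meant in the sense of Shibata (1981).

**Theorem 3.1.** *Under the model (2.1) and assumptions (B1)–(B5), there is a constant $C$ such that the following holds with probability one for all sufficiently large $n$. The function $ICV$ attains its minimum on $H_n\times K_n$, and every minimizer satisfies*
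$$1\le\frac{d_U(\hat h_{ICV})}{\inf_{h\in H_n}d_U(h)}\le1+Cn^{-\rho/2}.$$
*In particular, the ratio tends to one with probability one, so $\hat h_{ICV}$ is asymptotically optimal for the UISE.*

**Remark 3.1.** The original sketch centers $d_U(h)$ at its unconditional mean. Taken literally, this mean is infinite for $n\ge2$ and $h<1/2$; compare Seifert and Gasser (1996). Indeed, with positive probability the window at $x$ contains only $X_1$ and $X_2$, both with positive kernel weight. The weight of $Y_1$ is then $(x-X_2)/(X_1-X_2)$, which is not square integrable. Conditioning on the design removes this difficulty.

## 4. Proofs

*Proof of Theorem 3.1.* We write $|\cdot|$ for the Euclidean norm on $\mathbb R^n$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,1]$. The vectors of responses and errors are $Y$ and $\epsilon$. Positive constants $c$ and $C$ may change from line to line, but depend only on $m,f,K,\rho$ and the error distribution. We always take $n$ larger than such a constant.

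Put $\delta=n^{-\rho/2}$. By (B5),
$$\frac{k}{nh}+kh\le C\delta^2,\qquad h\le C\delta^4. \tag{4.1}$$

Call the design *regular* if its points are distinct and every subinterval of $[0,1]$ of length $\lambda\ge n^{-1+\rho/2}$ contains between $n\lambda\inf f/4$ and $3n\lambda\sup f$ of them.

The design is regular with probability at least $1-Cn^{-2}$. To see this, divide $[0,1]$ into $\lceil4n^{1-\rho/2}\rceil$ equal cells. Each cell count is binomial with a mean $\mu\ge cn^{\rho/2}$. By Chernoff's bound, it lies in $[\mu/2,2\mu]$ except with probability at most $2e^{-\mu/8}$. If this holds for all cells, the design is regular: an interval of length $\lambda\ge n^{-1+\rho/2}$ contains cells of total length at least $\lambda/2$, and is covered by cells of total length at most $3\lambda/2$.

Now fix a regular design, and let $E$ and $P$ refer to the errors only. We allow $k=0$, with the conventions $\hat m_{h,0}=\hat m_h$ and $\hat Y_0=m$. Define
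$$Q(h,k)=\|\hat m_{h,k}-\hat Y_k\|^2-\|\hat Y_k-m\|^2,\qquad R(h)=E\,d_U(h).$$
Thus $Q(h,0)=d_U(h)$, while for $k\in K_n$ the function $Q(h,k)$ differs from $ICV(h,k)$ by a term free of $h$. We shall show that, for $h\in H_n$, $k\in K_n\cup\{0\}$, and $p\ge2$,
$$R(h)\ge c/(nh),\qquad |EQ(h,k)-R(h)|\le C\delta R(h), \tag{4.2}$$
$$E|Q(h,k)-EQ(h,k)|^p\le C_p\{\delta^2R(h)\}^p, \tag{4.3}$$
where $C_p$ may also depend on $p$. We shall also show that, if $|\epsilon|\le n$, $g\in H_n$, and $h/2\le g\le h$, then
$$|Q(h,k)-Q(g,k)|\le Cn^2(h-g)^{1/2}. \tag{4.4}$$

These bounds imply the theorem, as follows. Take a grid in $H_n$ with spacing $n^{-6}$, starting at the left endpoint. There are at most $Cn^7$ pairs $(g,k)$ with $g$ on the grid. By (4.3) with $p=18/\rho$ and Markov's inequality, each pair satisfies
$$|Q(g,k)-EQ(g,k)|\le\delta R(g)$$
except with probability at most $Cn^{-9}$. Also $P(|\epsilon|>n)\le n^{-2}E\epsilon_1^4$. So, with probability at least $1-Cn^{-2}$, all these inequalities hold and $|\epsilon|\le n$.

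On this event, given $h\in H_n$, let $g$ be the largest grid point not exceeding $h$. The right side of (4.4) is then at most $C/n\le CgR(g)\le C\delta R(g)$. With (4.2), this gives
$$|Q(h,k)-R(g)|\le C\delta R(g)\qquad\text{for all }k\in K_n\cup\{0\}.$$
Comparing $k\in K_n$ with $k=0$, we find that $d_U(h)>0$ and
$$\sup_{h\in H_n,\ k\in K_n}\left|\frac{Q(h,k)}{d_U(h)}-1\right|\le C\delta. \tag{4.5}$$

By (4.4), $ICV(h,k)$ is continuous in $h$, so a minimizer $(\hat h,\hat k)$ exists. For every $h\in H_n$,
$$(1-C\delta)\,d_U(\hat h)\le Q(\hat h,\hat k)\le Q(h,\hat k)\le(1+C\delta)\,d_U(h).$$
This yields the bound in the theorem. The constants are the same for all regular designs, so the unconditional probability of failure is at most $Cn^{-2}$. The Borel–Cantelli lemma now gives the almost sure statement.

It remains to prove (4.2)–(4.4). They rest on the following deterministic lemma.

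**Lemma 4.1.** *Let the design be regular, $x\in[0,1]$, and $n^{-1+3\rho/4}\le t\le1/2$. Call $\kappa$ admissible if it is obtained from the vector $(K\{(x-X_i)/s\})_{i\le n}$, for some $s\in[t/2,t]$, by replacing at most $\delta nt$ entries with zeros. If $\kappa$ and $\kappa'$ are admissible, then*
$$\sum_iw_i(\kappa)=1,\qquad |w_i(\kappa)|\le\frac C{nt}\,I(|x-X_i|\le t), \tag{4.6}$$
$$|w(\kappa)-w(\kappa')|\le\frac C{nt}\,|\kappa-\kappa'|. \tag{4.7}$$

*Proof.* Use the given $t$ in (2.2). At most $Cnt$ indices have $|Z_i|\le1$, and $\kappa_i=0$ for all others. Hence $|S_j|\le C$ for $j=0,1,2$.

By (B4), we can fix two disjoint closed intervals $J_1,J_2\subset(0,1)$ of positive length on which $K\ge c$. For one choice of sign, both $x\pm sJ_1$ and $x\pm sJ_2$ lie in $[0,1]$. By regularity, each contains at least $cnt$ design points, even after $\delta nt$ points are removed. Counting only pairs with one remaining point in each interval, we obtain from Lagrange's identity
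$$D=\frac1{(nt)^2}\sum_{i<l}\kappa_i\kappa_l(Z_i-Z_l)^2\ge c.$$
This proves (4.6).

By the Cauchy–Schwarz inequality, replacing $\kappa$ with $\kappa'$ changes each $S_j$ by at most $C(nt)^{-1/2}|\kappa-\kappa'|$. Since $D\ge c$ for both vectors, the same is true of the bounded coefficients $S_2/D$ and $S_1/D$. Therefore
$$nt\,|w_i(\kappa)-w_i(\kappa')|\le C|\kappa_i-\kappa_i'|+C(nt)^{-1/2}|\kappa-\kappa'|\,I(|Z_i|\le1).$$
Taking Euclidean norms gives (4.7). ∎

By (4.1), the lemma applies to $\hat m_{h,k}(x)$ with $t=h$. For $k\in K_n$, regularity gives $ck/n\le\varphi_k(x)\le Ck/n$, so it also applies to $\hat Y_k(x)$ with $t=\varphi_k(x)$. Denote the weights of these two estimators by $w_i(x)$ and $u_i(x)$, respectively. Define linear maps from $\mathbb R^n$ to $L^2[0,1]$ by $W\xi=\sum_i\xi_iw_i$ and $U\xi=\sum_i\xi_iu_i$. Then
$$\hat m_{h,k}-m=b+W\epsilon,\qquad \hat Y_k-m=\beta+U\epsilon,$$
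where $b$ and $\beta$ are the nonrandom bias functions. For $k=0$ we take $\beta=0$ and $u_i=0$.

By (4.6) and regularity, $\sum_i|w_i(x)|\le C$ and $\int_0^1|w_i(x)|\,dx\le C/n$. The same bounds hold for the $u_i$, because $|u_i(x)|\le(C/k)\,I(|x-X_i|\le Ck/n)$. The Cauchy–Schwarz inequality gives $\{W\xi(x)\}^2\le C\sum_i|w_i(x)|\xi_i^2$, and likewise for $U$. Integrating, we get
$$\|W\xi\|^2+\|U\xi\|^2\le C|\xi|^2/n. \tag{4.8}$$

*Proof of (4.2).* Let $w^0(x)$ be the weight vector of $\hat m_h(x)$. It sums to one and has at most $Cnh$ nonzero entries, so $|w^0(x)|^2\ge c/(nh)$. Hence
$$R(h)\ge\sigma^2\int_0^1|w^0(x)|^2dx\ge c/(nh).$$

Deleting the neighbors changes at most $k$ bounded entries of $\kappa$. Thus (4.7) gives $|w(x)-w^0(x)|^2\le Ck/(nh)^2$. Both weight vectors sum to one, so
$$\hat m_{h,k}(x)-\hat m_h(x)=\sum_i\{w_i(x)-w_i^0(x)\}\{m(X_i)-m(x)+\epsilon_i\}.$$
At most $Cnh$ terms are nonzero, and in each of them $\{m(X_i)-m(x)\}^2\le Ch$ by (B1). Using Cauchy–Schwarz for the nonrandom part, and then (4.1), we obtain
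$$E\|\hat m_{h,k}-\hat m_h\|^2\le\frac{Ck}{(nh)^2}(nh^2+\sigma^2)\le\frac{C\delta^2}{nh}\le C\delta^2R(h).$$
The triangle inequality for the norm $(E\|\cdot\|^2)^{1/2}$ now yields
$$E\|\hat m_{h,k}-m\|^2=\|b\|^2+\sigma^2\sum_i\|w_i\|^2=\{1+O(\delta)\}R(h). \tag{4.9}$$
Next, $\beta(x)=\sum_iu_i(x)\{m(X_i)-m(x)\}$. By (B1) and (4.1),
$$\|\beta\|^2\le\frac{Ck}n=\frac{Ckh}{nh}\le C\delta^2R(h). \tag{4.10}$$

Finally, the definition of $Q$ can be rewritten as
$$Q(h,k)=\|b+W\epsilon\|^2-2\langle b+W\epsilon,\ \beta+U\epsilon\rangle. \tag{4.11}$$
The estimators $\hat m_{h,k}(x)$ and $\hat Y_k(x)$ use disjoint sets of observations, so $w_i(x)u_i(x)=0$ for every $i$. Hence the inner product in (4.11) has mean $\langle b,\beta\rangle$. By (4.9) and (4.10), this is at most $C\delta R(h)$ in absolute value. Together with (4.9), this proves (4.2).

*Proof of (4.3).* We use Theorem 2 of Whittle (1960) in the following form. Under (B3), for every $p\ge2$, every $a\in\mathbb R^n$, and every $n\times n$ matrix $A$,
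$$E\left|a^T\epsilon+\epsilon^TA\epsilon-\sigma^2\operatorname{tr}A\right|^p\le C_p\Big(|a|^2+\sum_{i,j}A_{ij}^2\Big)^{p/2},$$
where $C_p$ depends only on $p$ and the error distribution.

Put $V=W-2U$, and let a star denote the adjoint. By (4.11), $Q(h,k)$ is a constant plus $a^T\epsilon+\epsilon^TA\epsilon$, where
$$a=V^*b+W^*(b-2\beta),\qquad A=V^*W.$$
By (4.8), the operators $V^*$ and $W^*$ have norm at most $Cn^{-1/2}$. The $i$th column of $A$ is $V^*w_i$. Hence (4.9) and (4.10) give
$$|a|^2+\sum_{i,j}A_{ij}^2\le\frac Cn\Big(\|b\|^2+\|\beta\|^2+\sum_i\|w_i\|^2\Big)\le\frac{CR(h)}n.$$
Since $1/n\le ChR(h)\le C\delta^4R(h)$, Whittle's inequality gives (4.3).

*Proof of (4.4).* The difference $|K(y/h)-K(y/g)|$ is at most $C(h-g)/h$ for $|y|\le g$. It is bounded for $g<|y|\le h$, and is zero elsewhere. Its square therefore has integral at most $C(h-g)$.

Let $\kappa(x)$ and $\kappa'(x)$ be the vectors defining $\hat m_{h,k}(x)$ and $\hat m_{g,k}(x)$. Both are admissible for $t=h$, and the same indices are deleted from each. Hence $\int_0^1|\kappa(x)-\kappa'(x)|^2dx\le Cn(h-g)$. Since $nh\ge1$, and since $|Y|\le Cn$ when $|\epsilon|\le n$, (4.7) gives
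$$\|\hat m_{h,k}-\hat m_{g,k}\|\le C|Y|\{n(h-g)\}^{1/2}\le Cn^{3/2}(h-g)^{1/2}.$$
Now
$$Q(h,k)-Q(g,k)=\langle\hat m_{h,k}-\hat m_{g,k},\ \hat m_{h,k}+\hat m_{g,k}-2\hat Y_k\rangle.$$
The second factor has norm at most $Cn^{1/2}$, by (4.8) and the boundedness of $m$. This proves (4.4), and with it Theorem 3.1. ∎

## References

1. M. Azadkia, Optimal choice of $k$ for $k$-nearest neighbor regression. arXiv:1909.05495, (2019).
2. T. K. Chang, W. S. Deng, J. H. Lin, and C. K. Chu, Integrated cross-validation for the random design nonparametric regression. *Taiwanese Journal of Mathematics*, **9** (2005), 123-141.
3. R. M. Clark, A calibration curve for radiocarbon dates. *Antiquity*, **49** (1975), 251-266.
4. J. Fan and I. Gijbels, *Local Polynomial Modelling and Its Applications*. Chapman and Hall, London, (1996).
5. W. Härdle and J. S. Marron, Optimal bandwidth selection in nonparametric regression function estimation. *Annals of Statistics*, **13** (1985), 1465-1481.
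6. K. C. Li, Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Annals of Statistics*, **15** (1987), 958-975.
7. Q. Li and J. Racine, Cross-validated local linear nonparametric regression. *Statistica Sinica*, **14** (2004), 485-512.
8. J. Rice, Bandwidth choice for nonparametric regression. *Annals of Statistics*, **12** (1984), 1215-1230.
9. B. Seifert and T. Gasser, Finite-sample variance of local polynomials: analysis and solutions. *Journal of the American Statistical Association*, **91** (1996), 267-275.
10. R. Shibata, An optimal selection of regression variables. *Biometrika*, **68** (1981), 45-54.
11. A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, New York, (2009).
12. P. Whittle, Bounds for the moments of linear and quadratic forms in independent variables. *Theory of Probability and Its Applications*, **5** (1960), 302-305.
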